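\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\title{Long memory as a removable bias:\\ the extremal index of heavy-tailed linear time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\Ind}[1]{\boldsymbol{1}_{\{#1\}}}
\def\eps{\varepsilon}
\def\rueck{\noindent\hangafter=1 \hangindent=1.3em}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newenvironment{proofof}[1]{\par\medskip\noindent{\sc Proof of #1.}\quad}{\hspace*{\fill}$\Box$\par\medskip}

\begin{document}
\maketitle

\begin{abstract}
For heavy-tailed moving averages and moving maxima whose coefficients decay like a power, the size of a cluster of extremes may have infinite variance. Blocks and runs estimators of the extremal index based on $k$ clusters can then converge much more slowly than $k^{-1/2}$. We show that their leading error is a random multiple of a power function of the threshold, so that it can be removed like a bias.

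More generally, suppose that the exceedance counts can be approximated by those of independent threshold-stable clusters of non-constant size, and that some unknown linear combination of the cluster sizes at finitely many geometrically spaced thresholds has finite variance. Then a data-driven combination of the usual estimators is asymptotically normal at the rate $k^{-1/2}$, with a consistent standard error. This yields confidence intervals for fractional ARIMA series with Pareto-type innovations, for a range of $k$ that does not depend on the memory parameter. A lower bound for moving maxima shows that, up to one boundary case, our condition on the coefficients is sharp for estimators based on the exceedances.
\end{abstract}

\section{Introduction}

The damage caused by an extreme event depends on its duration as well as on its height, and the two are often linked. The higher a flood, the longer a river needs to fall below a critical level. If it recedes hyperbolically rather than exponentially, then a few exceptional floods dominate the fluctuations of the total time spent above that level. The mean duration is then hard to estimate, because a noticeable part of it is due to events larger than any on record.

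To be specific, let $X_1,\ldots,X_n$ be observations of a stationary time series with marginal distribution function $F=1-\bar F$. The series has \emph{extremal index} $\theta\in(0,1]$ if $P\{\max_{t\le n}X_t\le u_n\}\to e^{-\theta x}$ whenever $n\bar F(u_n)\to x\in(0,\infty)$ (Leadbetter, 1983). Usually $\mu:=1/\theta$ is the limiting mean size of a cluster of exceedances. One therefore estimates $\theta$ by $K/S$, where $S$ is the number of exceedances over a high threshold and $K$ the number of clusters. For the \emph{blocks estimator}, $K$ counts the disjoint blocks of length $r_n$ that contain an exceedance. For the \emph{runs estimator}, it counts the exceedances that are not followed by another one within $r_n$ steps.

With about $k$ clusters, these estimators are asymptotically normal at the rate $k^{-1/2}$ under mixing and moment conditions; see Hsing (1993), Weissman and Novak (1998) and Drees and Neblung (2021). The limit variance is proportional to the variance of the cluster size. Finite second moments are also required by Berghaus and B\"ucher (2018) and B\"ucher and Jennessen (2020) for estimators based on block maxima. Buritic\'a and Wintenberger (2022) obtained much smaller variances for linear series with short range dependence by using the values in a block, including those below the threshold.

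Some standard models are not covered by this theory. If a moving average has innovations with tail index $\alpha$ and coefficients of order $j^{-b}$, then its cluster size has tail index $a=\alpha b$. The variance is infinite if $a\le2$. This happens, for instance, for all fractional ARIMA series with symmetric non-Gaussian stable innovations and positive memory parameter. Surgailis (2002) showed that single large innovations can lead to $a$-stable limits for the empirical process of such moving averages. Recently, Scheffel et al.\ (2026) derived limit theorems for tail dependence estimators of heavy-tailed linear series with long memory, at rates that depend on the memory parameter.

We will show that for the extremal index the loss in the rate can be avoided. Our starting point is the paper by Drees (2011). He noticed that the bias of the blocks estimator is often a power function of the threshold, and he combined several thresholds so that this term cancels, whatever its coefficient and its exponent. Nothing in this construction requires the coefficient to be deterministic. It turns out that in the above models the dominating \emph{random} error is a power function of the threshold too.

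A simple example explains why. Let $X_t=\max_{j\ge0}(j+1)^{-b}Z_{t-j}$. An innovation of size $yu$ causes $N=\lfloor y^{1/b}\rfloor$ exceedances over $u$ and $\lfloor N/2\rfloor$ exceedances over $2^bu$ (unless $y^{1/b}$ is an integer). Both numbers have infinite variance if $a\le2$, but $N-2\lfloor N/2\rfloor$ is just the parity of $N$. Hence, if $S_0,K_0$ and $S_1,K_1$ are the counts at these two thresholds, each cluster makes a bounded contribution to the numerator and the denominator of
$$\frac{S_0-2S_1}{K_0-2K_1},$$
and this ratio still estimates $\mu$.

In practice one does not know the right weights, nor whether any correction is needed. Our main result, Theorem \ref{theo:main}, deals with any time series whose counts can be approximated by those of independent threshold-stable clusters of non-constant size. It states that if \emph{any} nontrivial combination of the cluster sizes at the chosen thresholds has finite variance, then a generalized least squares estimator is asymptotically normal at the rate $k^{-1/2}$, and its usual standard error is valid. The cluster size itself need only have a finite mean, and no time series model is fitted.

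The estimator is of the type studied by Hansen (1982), but here the estimated covariance matrix diverges. Two earlier results are related in spirit. Peng (2001) obtained a normal limit for an estimator of the mean of independent heavy-tailed data by extrapolating the Pareto tail. Kulik and Soulier (2011) found that for stochastic volatility models the long memory term of the tail empirical process cancels if the threshold is an order statistic.

The paper is organized as follows. In Section \ref{sect:joint} we establish the cluster approximation for moving averages and moving maxima and describe the joint behavior of the estimators at several thresholds. Section \ref{sect:corr} contains the corrections, an application to tail probabilities and extreme quantiles, and a lower bound. The proofs are given in Section \ref{sect:proofs}. All limit theorems concern a fixed time series and deterministic thresholds that are high enough for the ordinary bias to be negligible.

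\section{Joint asymptotics of blocks and runs estimators}\label{sect:joint}

Fix a ratio $s>1$ and an integer $p\ge1$, and let $u_n\to\infty$. For $0\le l\le p$, denote by $S_l$ and $K_l$ the numbers of exceedances and of clusters at the threshold $s^lu_n$, and put
$$\hat\mu_{n,l}:=S_l/K_l,\qquad S:=(S_l)_{0\le l\le p},\qquad K:=(K_l)_{0\le l\le p}.$$
To estimate covariances, we split $\{1,\ldots,n\}$ into $m_n$ consecutive \emph{sections} of equal length. The contributions of section $h$ to $S$ and $K$ are denoted by $S^{(h)}$ and $K^{(h)}$. We assume that $m_n$ divides $n$ and, for the blocks estimator, that $r_n$ divides $n/m_n$; otherwise the sample is shortened accordingly.

In the limit, the height of a cluster is independent of its shape. On our grid of thresholds this is expressed as follows. A \emph{threshold-stable cluster} consists of two independent ingredients: an integer $J$ with $P\{J\ge j\}=\rho^j$, $j\ge0$, for some $\rho\in(0,1)$, and a random nondecreasing sequence of integers $(N(j))_{j\in\Z}$ that vanishes exactly for $j<0$. Here $J$ is the index of the highest threshold that is exceeded, and $N(j)$ is the number of exceedances $j$ thresholds further down. The cluster contributes
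$$\xi:=(N(J-l))_{0\le l\le p}\quad\text{to }S,\qquad \chi:=(\Ind{J\ge l})_{0\le l\le p}\quad\text{to }K.$$
We will use the following conditions, in which $|\cdot|$ is the Euclidean norm.

\begin{description}
\item[(C1)] $\mu:=EN(J)=1/\theta$ is finite, and $N(J)$ is not almost surely constant.
\item[(C2)] $m_n\to\infty$, and there is a sequence $k_n\to\infty$ with the following property. For each $n$ one can construct, together with the sample, mutually independent random variables $\nu_n$, $(\xi_i,\chi_i)$ and $H_i$, $i\ge1$, such that $\nu_n$ is Poisson with mean $k_n$, the $(\xi_i,\chi_i)$ are copies of $(\xi,\chi)$, the $H_i$ are uniform on $\{1,\ldots,m_n\}$, and
$$\sum_{h=1}^{m_n}\Big(\Big|S^{(h)}-\sum_{i\le\nu_n,\,H_i=h}\xi_i\Big|+\Big|K^{(h)}-\sum_{i\le\nu_n,\,H_i=h}\chi_i\Big|\Big)=o_P(k_n^{1/2}).$$
\end{description}

Condition (C2) takes the place of the usual mixing and bias conditions. By the lack of memory of $J$,
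$$E\chi=\pi:=(1,\rho,\ldots,\rho^p)^\top,\qquad E\xi=\mu\pi,$$
so that $G:=\xi-\mu\chi$ is centered.

We now verify (C2) for moving averages and moving maxima,
$$X_t=\sum_{j\ge0}c_jZ_{t-j}\qquad\text{or}\qquad X_t=\sup_{j\ge0}c_jZ_{t-j},$$
with independent and identically distributed innovations $Z_t$.

\begin{description}
\item[(L1)] For some $\alpha,\beta>0$ and $C_\pm\ge0$,
$$P\{\pm Z_0>x\}=C_\pm x^{-\alpha}+O(x^{-\alpha-\beta}),\qquad x\to\infty.$$
Moreover, $c_j=O(j^{-b})$ with $a:=\alpha b>1$, and
$$\Lambda:=\sum_\pm C_\pm\max_j\psi_j^\pm>0,\qquad\text{where }\psi_j^\pm:=((\pm c_j)^+)^\alpha.$$
For moving averages, $b>1/2$, and $EZ_0=0$ if $\alpha>1$. For moving maxima, $Z_t\ge0$ and $c_j\ge0$.
\end{description}

Let $\kappa:=\min(1,\alpha,\beta)$ for moving averages and $\kappa:=\min(\alpha,\beta)$ for moving maxima. The effect of a finite run length $r$ is measured by
$$\Delta_r:=\sum_\pm C_\pm\sum_{j\ge0}\Big(\psi_j^\pm-\max_{1\le h\le r}\psi_{j+h}^\pm\Big)^+-\Lambda.$$

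\begin{description}
\item[(L2)] $k_n:=n\Lambda u_n^{-\alpha}\to\infty$, $m_n\to\infty$, $m_nk_n/n\to0$, and for some $\kappa'\in(0,\kappa)$
\begin{align*}
k_n^{1/2}\big(r_nu_n^{-\kappa'}+\Delta_{r_n}\big)&\to0&&\text{for the runs estimator,}\\
k_n^{1/2}\big(u_n^{-\kappa'}+1/r_n+r_nk_n/n\big)&\to0&&\text{for the blocks estimator.}
\end{align*}
\end{description}

To describe the clusters, let $\varsigma$ be a random sign with $P\{\varsigma=\pm\}=C_\pm\max_j\psi_j^\pm/\Lambda$, and let $Y$ be independent of $\varsigma$ with $P\{Y>y\}=y^{-\alpha}$, $y\ge1$. Write $Y=s^JY_0$ with $J$ an integer and $Y_0\in(1,s]$. Then $J$ and $Y_0$ are independent, and
\begin{equation}\label{eq:profile}
\rho:=s^{-\alpha},\qquad N(j):=\#\Big\{h\ge0:\ (s^jY_0)^\alpha\psi_h^\varsigma>\max_i\psi_i^\varsigma\Big\}
\end{equation}
define a threshold-stable cluster.

\begin{theorem}\label{theo:coupling}
Under (L1) and (L2), condition (C2) holds with the cluster \eqref{eq:profile}. Its mean size is $\mu=\Lambda^{-1}\sum_\pm C_\pm\sum_j\psi_j^\pm$, the series has extremal index $1/\mu$, and
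\begin{equation}\label{eq:tail}
\bar F(u)=\mu\Lambda u^{-\alpha}\big(1+O(u^{-\kappa'})\big),\qquad u\to\infty.
\end{equation}
Moreover, $0\le\Delta_r\le(C_++C_-)\sum_{j>r}|c_j|^\alpha$, and $\Delta_r=0$ for all large $r$ if $(c_j)$ is eventually monotone.
\end{theorem}

Under a stronger summability condition, this formula for the extremal index is classical (Davis and Resnick, 1985). Note that for eventually monotone coefficients (L2) does not depend on the rate at which they decay.

Next we consider coefficients that are close to a power.

\begin{description}
\item[(P)] $c_j=cj^{-b}(1+O(j^{-\eta}))$ for some $\eta\in(0,1]$ and some $c\ne0$ with $C_{\operatorname{sign}c}>0$.
\end{description}

Put $z:=s^{1/b}=\rho^{-1/a}$. Under (P), the number of lags $h$ with $|c_h|x>1$ equals $(|c|x)^{1/b}+O(x^{(1-\eta)/b})$ as $x\to\infty$, and all but finitely many $c_h$ have the sign of $c$. Hence
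\begin{equation}\label{eq:power}
N(j)=Az^j+O(z^{(1-\eta)j}),\qquad j\ge0,
\end{equation}
with a bounded random variable $A$ and a deterministic bound on the remainder. Since $z^{2(1-\eta)}\rho<1$ exactly if $\eta>1-a/2$, it follows that
\begin{equation}\label{eq:finvar}
E\big(N(J)-zN(J-1)\big)^2<\infty\qquad\text{if }\eta>1-a/2.
\end{equation}

\begin{corollary}\label{cor:stable}
Assume (L1), (L2) and (P) with $1<a<2$ and $\eta\ne1-a/2$. Let
$$\delta:=1/a-1\in(-1/2,0),\qquad e_n:=k_n^{-\min(1/2,\,(a-1+\eta)/a)}=o(k_n^\delta).$$
Then there are random variables $\zeta_n$ such that $k_n^{-\delta}\zeta_n$ converges weakly to a nondegenerate $a$-stable law and
\begin{equation}\label{eq:randombias}
\hat\mu_{n,l}=\mu+\zeta_n(\rho^l)^\delta+O_P(e_n),\qquad 0\le l\le p.
\end{equation}
\end{corollary}

Thus the error of the usual estimators is of the exact order $k_n^{1/a-1}$, and this exponent tends to $0$ as $a\downarrow1$. But $\rho^l$ is the relative exceedance probability of the $l$th threshold. So \eqref{eq:randombias} has the form of the bias condition of Drees (2011), except that the coefficient is random and the exponent is negative.

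\section{Correction of the random bias}\label{sect:corr}

The correction of Drees (2011) is determined by a signed measure on $(0,1]^2$. The measure with mass $1$ at $(1,\rho^2)$ and mass $-1$ at $(\rho,\rho)$ yields Aitken's (1926) extrapolation formula. We apply it to the estimators of $\mu$, with $p=2$:
$$\check\mu_n:=\frac{\hat\mu_{n,0}\hat\mu_{n,2}-\hat\mu_{n,1}^2}{\hat\mu_{n,0}+\hat\mu_{n,2}-2\hat\mu_{n,1}},\qquad\check\theta_n:=1/\check\mu_n.$$

\begin{theorem}\label{theo:aitken}
Under the conditions of Corollary \ref{cor:stable}, $\check\theta_n-\theta=O_P(e_n)$. If $\eta>1-a/2$, then
$$k_n^{1/2}(\check\theta_n-\theta)\longrightarrow\NN\big(0,\theta^4E(w^\top G)^2\big)\quad\text{weakly, where }w:=\frac{(1,-2z,z^2)^\top}{(1-z\rho)^2}.$$
\end{theorem}

This result requires exactly one dominating power term. We now give an estimator that needs no such knowledge and comes with a standard error. Let
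$$Y^{(h)}:=\big(S_l^{(h)}-\hat\mu_{n,l}K_l^{(h)}\big)_{0\le l\le p},\qquad\hat\Sigma_n:=\sum_{h=1}^{m_n}Y^{(h)}Y^{(h)\top},$$
and define
\begin{equation}\label{eq:gls}
\hat\mu_n:=\frac{K^\top\hat\Sigma_n^{-1}S}{K^\top\hat\Sigma_n^{-1}K},\qquad\hat\theta_n:=1/\hat\mu_n,\qquad\hat\tau_n:=\big(K^\top\hat\Sigma_n^{-1}K\big)^{-1/2}.
\end{equation}
So $\hat\mu_n$ is a linear combination of the $\hat\mu_{n,l}$ with data-dependent weights that sum to one. The smallest variance that can be achieved with fixed weights is
$$\sigma^2:=\inf\big\{E(w^\top G)^2:\ w\in\R^{p+1},\ w^\top\pi=1\big\}\le\infty.$$
Our main result holds for any time series that satisfies (C1) and (C2).

\begin{theorem}\label{theo:main}
Under (C1) and (C2), the statistics \eqref{eq:gls} are well defined with probability tending to one, and the following assertions hold.
\begin{enumerate}
\item[(i)] $k_n\hat\tau_n^2\to\sigma^2\in(0,\infty]$ in probability. The limit is finite if and only if $w^\top\xi$ has finite variance for at least one $w\ne0$.
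\item[(ii)] If $\sigma^2<\infty$, then
$$k_n^{1/2}(\hat\theta_n-\theta)\longrightarrow\NN(0,\theta^4\sigma^2)\qquad\text{and}\qquad\frac{\hat\theta_n-\theta}{\hat\theta_n^2\hat\tau_n}\longrightarrow\NN(0,1)\qquad\text{weakly.}$$
\end{enumerate}
(If $\hat\mu_n=0$, we set $\hat\theta_n:=1$.)
\end{theorem}

Consistency of the weights does not suffice for (ii), because their errors are multiplied by sums of larger order than $k_n^{1/2}$. Moreover, a combination might have a small empirical variance while much of its mean is due to clusters that have not been observed. The key step, Lemma \ref{lem:feller}, shows that threshold stability excludes this for all combinations as soon as a single one has finite variance.

\begin{remark}\label{rem:structure}
(i) Finiteness of $\sigma^2$ essentially means that the heavy-tailed part of the cluster size is a finite sum of power functions of the threshold, possibly with logarithmic factors. More precisely, $\sigma^2<\infty$ if
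\begin{equation}\label{eq:structure}
N(j)=\sum_iA_i(j)z_i^j+R(j),\qquad j\ge0,
\end{equation}
where the $z_i$ are complex constants, the $A_i$ are polynomials of degree less than $d_i$ with square integrable random coefficients, $\sum_id_i\le p$, and $E|R(J)|^2<\infty$. Conversely, such a representation exists if $E|w^\top\xi|^{2+\eps}<\infty$ for some $w\ne0$ and $\eps>0$.

(ii) If $EN(0)^2=\infty$, then $\sigma^2=\infty$. So the method removes an infinite variance that is caused by very high clusters, but not one caused by long clusters of ordinary height.

(iii) The number of thresholds can be chosen from the data. Suppose that (C1) and (C2) hold for every $p$ and that $\sigma^2<\infty$ for some $p$. If $p$ is chosen to minimize $K_0\hat\tau_n^2+p$, with $\hat\tau_n:=\infty$ whenever it is undefined, then still $\hat\theta_n-\theta=O_P(k_n^{-1/2})$.
\end{remark}

\begin{example}\label{ex:farima}
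Consider a fractional ARIMA series, that is, a moving average with
$$\sum_{j\ge0}c_jx^j=(1-x)^{-d}\,\Theta(x)/\Phi(x),\qquad -1<d<1-1/\min(\alpha,2).$$
Here $\Phi$ and $\Theta$ are polynomials, $\Phi$ has no zeros in the closed unit disk, and $\Theta(1)\ne0$. Assume that the innovations are as in (L1), that $\Lambda>0$, and that the cluster size is not constant.

If $d\ne0$, then $c_j=cj^{d-1}(1+O(1/j))$ with $c\ne0$. This follows from Stirling's formula and the exponential decay of the coefficients of $\Theta/\Phi$ (cf.\ Kokoszka and Taqqu, 1995). The same formula with $d-1$ in place of $d$ applies to $c_j-c_{j-1}$, so $(c_j)$ is eventually monotone. If $C_{\operatorname{sign}c}>0$, then (P) holds with $b=1-d$ and $\eta=1$, and $\sigma^2<\infty$ by \eqref{eq:finvar}. Otherwise the cluster size is bounded. If $d=0$, then $c_j$ and $\Delta_r$ decay exponentially, and $N(J)$ has moments of all orders.

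Now use the runs estimator with $r_n=\lceil\log^2n\rceil$, any $s>1$ and $p\ge1$, and $m_n\to\infty$ with $m_n=O(\log n)$. Then (L2) holds whenever
$$k_n\to\infty\quad\text{and}\quad k_n=O(n^\lambda)\quad\text{for some }\lambda<\frac{2\kappa}{2\kappa+\alpha}.$$
Hence, for each admissible $d$, the interval $\hat\theta_n\pm1.96\,\hat\theta_n^2\hat\tau_n$ has asymptotic level $95\%$ and length of order $k_n^{-1/2}$. Neither the procedure nor the range of $k_n$ depends on $d$. For instance, for symmetric $1.5$-stable innovations and $d=1/4$, the error of the runs estimator is of order $k_n^{-1/9}$, while that of $\hat\theta_n$ is of order $k_n^{-1/2}$.
\end{example}

The improvement carries over to the marginal tail. In the situation of Corollary \ref{cor:stable}, the empirical tail probability $S_0/n=\hat\mu_{n,0}K_0/n$ has a relative error of the exact order $k_n^{1/a-1}$. We replace it by $\hat v_n:=\hat\mu_nK_0/n$, and estimate $1/\alpha$ by $\hat\gamma_n:=\log s/\log(K_0/K_1)$.

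\begin{corollary}\label{cor:quantile}
Assume (L1), (L2), (C1) and $\sigma^2<\infty$. Then
$$k_n^{1/2}\big(\hat v_n/\bar F(u_n)-1\big)\longrightarrow\NN(0,1+\theta^2\sigma^2)\quad\text{weakly}.$$
If $0<q_n\le\bar F(u_n)$, then the quantile estimator $\hat x_n:=u_n(\hat v_n/q_n)^{\hat\gamma_n}$ satisfies
$$\log\frac{\hat x_n}{F^\leftarrow(1-q_n)}=O_P\Big(k_n^{-1/2}\Big(1+\log\frac{\bar F(u_n)}{q_n}\Big)\Big).$$
\end{corollary}

Finally, we show that the restriction $\eta>1-a/2$ is not due to our method.

\begin{theorem}\label{theo:lower}
Consider moving maxima with $P\{Z_0\le x\}=\exp(-x^{-\alpha})$, $x>0$. Let $1<a=\alpha b<2$, $0<\eta\le1$, $u_n\to\infty$ and $k_n=nu_n^{-\alpha}\to\infty$. Then there is an $\eps>0$ with the following property. For every sequence of estimators $T_n$ based on $(\max(X_t,u_n))_{1\le t\le n}$, there is a decreasing sequence $(c_j)$ with $c_0=1$ that satisfies (P) and for which
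$$\limsup_{n\to\infty}P\big\{|T_n-\theta|\ge\eps k_n^{-(a-1+\eta)/a}\big\}\ge1/3.$$
\end{theorem}

For these series, (L2) holds for the runs estimator with $r_n=1$ and slowly increasing $m_n$ if $k_n=O(n^\lambda)$ with $\lambda<2/3$. In this range the rate $k_n^{-1/2}$ is therefore attained for all decreasing coefficients with property (P) if $\eta>1-a/2$. If $\eta<1-a/2$, no estimator based on the exceedances achieves this, even if $\alpha$ and $b$ are known. In that case $\check\theta_n$ has the best rate that can be guaranteed for the whole class.

\section{Proofs}\label{sect:proofs}

We often omit the index $n$. The letter $C$ denotes constants that may change from line to line.

\begin{proofof}{Theorem \ref{theo:coupling}}
By a quantile coupling we may construct independent and identically distributed pairs $(Z_i,Z_i^*)$ such that, for large $x$, $P\{\pm Z_i^*>x\}=C_\pm x^{-\alpha}$ and the events $\{\pm Z_i>x\}$ and $\{\pm Z_i^*>x\}$ differ with probability $O(x^{-\alpha-\beta})$. Put $c_j:=0$ for $j<0$. For a large level $u$ let
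$$I_t:=\Ind{X_t>u},\qquad I_{i,t}:=\Ind{c_{t-i}Z_i^*>u},\qquad I_t^*:=\sum_iI_{i,t}.$$
We call $i$ \emph{active} if $I_{i,t}=1$ for some $t$. This has probability $\Lambda u^{-\alpha}$, while $EI_t^*=E\sum_{t'}I_{i,t'}=\mu\Lambda u^{-\alpha}$ with $\mu$ as stated in the theorem.

\emph{Step 1: single exceedances.} We claim that
\begin{equation}\label{eq:onejump}
E|I_t-I_t^*|=O(u^{-\alpha-\kappa'}),
\end{equation}
which also implies \eqref{eq:tail}. Let $W_j:=c_jZ_{t-j}$. Since $\sum_j|c_j|^\alpha<\infty$, replacing $I_t^*$ by $\sum_j\Ind{W_j>u}$ causes an expected error $O(u^{-\alpha-\beta})$. For $y\le u$ let $M_y:=\sum_j\Ind{|W_j|>y}$. By independence,
\begin{equation}\label{eq:two}
E\big(M_y\Ind{M_y\ge2}\big)\le EM_y(M_y-1)\le(EM_y)^2=O(y^{-2\alpha}).
\end{equation}
With $y=u$ this proves \eqref{eq:onejump} for moving maxima.

For moving averages choose $\gamma<\alpha$ such that $\gamma\le2$, $\gamma b>1$ and $\gamma>\kappa'$, and such that $\gamma>1$ if $\alpha>1$. Then $\sum_jE|W_j|^\gamma<\infty$. Every subseries satisfies $E|\sum W_j|^\gamma\le2\sum E|W_j|^\gamma$, by subadditivity if $\gamma\le1$, and by the inequality of von Bahr and Esseen (1965) for independent centered summands otherwise. In particular, $\sup_jE|X_t-W_j|^\gamma<\infty$.

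Let $y:=u^{1-\eps}$ and $\bar W_j:=W_j\Ind{|W_j|\le y}/y$. Both $|E\bar W_j|$ and $E\bar W_j^2$ are at most $y^{-\gamma}E|W_j|^\gamma$; for $\gamma>1$ the first bound uses $EW_j=0$. As $e^x\le1+x+x^2$ for $|x|\le1$, we obtain
$$P\{X_t>u,\ M_y=0\}\le e^{-u/y}E\exp\Big(\sum_j\bar W_j\Big)\le C\exp(-u^\eps).$$
The event $\{M_y\ge2\}$ is covered by \eqref{eq:two}. On $\{M_y=1\}$, an error occurs only if, for some $j$, $|W_j|>y$ and exactly one of $W_j$ and $X_t$ exceeds $u$. Given $X_t-W_j=x$, by (L1) this has probability at most $C|c_j|^\alpha u^{-\alpha}(|x|/u+u^{-\beta})$ if $|x|\le u/2$, and at most $C|c_j|^\alpha y^{-\alpha}$ in any case. So $\{M_y=1\}$ contributes at most
$$Cy^{-\alpha}\Big(\sup_jE\min(|X_t-W_j|/u,1)+u^{-\beta}\Big)\le Cy^{-\alpha}u^{-\min(1,\gamma,\beta)}.$$
For small $\eps$ these bounds give \eqref{eq:onejump}.

\emph{Step 2: runs.} Let $D_t:=I_t\prod_{h=1}^r(1-I_{t+h})$ and $D_{i,t}:=I_{i,t}\prod_{h=1}^r(1-I_{i,t+h})$. The number of clusters differs from $\sum_{t\le n}D_t$ by at most one. Considering the cases $I_t\ne I_t^*$, $I_t=I_t^*=0$ and $I_t=I_t^*=1$ separately, one sees that
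$$\Big|D_t-\sum_iD_{i,t}\Big|\le2\sum_{h=0}^r|I_{t+h}-I_{t+h}^*|+\sum_{h=1}^r\sum_{i\ne i'}I_{i,t}I_{i',t+h}.$$
The right hand side has expectation $O(ru^{-\alpha-\kappa'})$, because $\kappa'<\alpha$.

Furthermore, $\sum_tD_{i,t}-\Ind{i\text{ active}}$ has expectation $u^{-\alpha}\Delta_r$. This difference counts the pairs of consecutive elements of $\{j:c_jZ_i^*>u\}$ that are more than $r$ apart. It is thus nonnegative and at most the number of elements $j>r$. It vanishes if $(c_j)_{j\ge j_0}$ is monotone and $r\ge j_0$. This proves the assertions on $\Delta_r$.

\emph{Step 3: blocks.} Say that $i$ \emph{hits} a block if $I_{i,t}=1$ for some $t$ in it, and let $B$ be the number of $i$ that hit a given block. The indicator that the block contains an exceedance differs from $B$ by at most $\sum_t|I_t-I_t^*|+B(B-1)$, where $t$ runs through the block. This bound has expectation $O(ru^{-\alpha-\kappa'}+r^2u^{-2\alpha})$.

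Since $\sum_h\sup_{j\ge h}|c_j|^\alpha<\infty$, for every $t_0$ we have
\begin{equation}\label{eq:cross}
\sum_{i\le t_0}P\{I_{i,t}=1\text{ for some }t>t_0\}=O(u^{-\alpha}).
\end{equation}
Hence $EB\le r\Lambda u^{-\alpha}+O(u^{-\alpha})$. By stationarity, $EB$ is also the expected total number of hits made by the $r$ innovations of one block. So the expected number of their hits in excess of one per active innovation is $O(u^{-\alpha})$.

\emph{Step 4: conclusion.} By \eqref{eq:cross} with $u=u_n$, outside an event of probability $O(mk/n)\to0$ no pair $(i,t)$ with $I_{i,t}=1$ is separated by one of the $m+1$ section boundaries. The same then holds at all higher thresholds. In this case we compare $S_l^{(h)}$ and $K_l^{(h)}$ with the sums of $\sum_tI_{i,t}$ and of $\Ind{i\text{ active}}$ over all $i$ in section $h$, taken at the level $u=s^lu_n$. By Steps 1--3 the sum of all absolute differences is bounded by a random variable with expectation
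$$O\big(1+k(ru_n^{-\kappa'}+\Delta_r)\big)\qquad\text{or}\qquad O\big(k(u_n^{-\kappa'}+rk/n+1/r)\big)$$
for runs and blocks, respectively. By (L2) this is $o(k^{1/2})$.

The innovations that are active at the level $u_n$ contribute independent copies of the pair $(\xi,\chi)$ given by \eqref{eq:profile}; in particular $EN(J)=\mu$. Their numbers in the sections are independent and binomial with parameters $n/m$ and $k/n$. These numbers can be coupled with independent Poisson variables of mean $k/m$ such that the expected total difference is $O(k^2/n)=o(k^{1/2})$. As $E|\xi|<\infty$, adding or deleting the corresponding clusters is negligible. This proves (C2).

Finally, if $n\bar F(u)\to x$, then \eqref{eq:onejump} and \eqref{eq:cross} show that $P\{\max_{t\le n}X_t\le u\}=(1-\Lambda u^{-\alpha})^n+o(1)\to e^{-x/\mu}$.
\end{proofof}

From now on let $G_i:=\xi_i-\mu\chi_i$ and $U=(U_l)_{0\le l\le p}:=\sum_{i\le\nu}G_i$. By (C2), $S-\mu K=U+o_P(k^{1/2})$ and $K_l=k\rho^l+O_P(k^{1/2})$, while $U=o_P(k)$ by the law of large numbers. Therefore
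\begin{equation}\label{eq:linear}
\hat\mu_{n,l}-\mu=\frac{U_l}{k\rho^l}+o_P(k^{-1/2}).
\end{equation}

\begin{proofof}{Corollary \ref{cor:stable}}
On the event $\{\varsigma=\operatorname{sign}c\}$, which has positive probability, $N(J)$ is asymptotically a positive multiple of $Y^{1/b}$ as $Y\to\infty$. On the complement it is bounded. So $x^aP\{N(J)>x\}$ converges to a positive limit, and the stable limit theorem applies to $\zeta_n:=U_0/k$.

The difference $U_l-zU_{l+1}$ is a sum of $\nu$ independent centered terms, which by \eqref{eq:power} are bounded by copies of $Cz^{(1-\eta)J}$. If $\eta>1-a/2$, they have finite variance. If $\eta<1-a/2$, their tails are $O(x^{-a'})$ with $a':=a/(1-\eta)\in(1,2)$, and truncation at $k^{1/a'}$ shows that the sum is $O_P(k^{1/a'})$. In both cases $U_l=z^{-l}U_0+O_P(ke_n)$. Since $(z\rho)^{-1}=\rho^\delta$, the assertion follows from \eqref{eq:linear}.
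\end{proofof}

\begin{proofof}{Theorem \ref{theo:aitken}}
Let $\omega:=\rho^\delta=(z\rho)^{-1}>1$ and $R_l:=\hat\mu_{n,l}-\mu-\zeta_n\omega^l=O_P(e_n)$. Stable laws are continuous, so $R_l/\zeta_n=o_P(1)$. A direct calculation gives
$$\check\mu_n-\mu=\frac{\zeta_n(\omega^2R_0-2\omega R_1+R_2)+R_0R_2-R_1^2}{\zeta_n(\omega-1)^2+R_0-2R_1+R_2}=\frac{\omega^2R_0-2\omega R_1+R_2}{(\omega-1)^2}+o_P(e_n).$$
This proves the first assertion. The last fraction does not change if $R_l$ is replaced by $\hat\mu_{n,l}-\mu$. By \eqref{eq:linear} it thus equals $w^\top U/k+o_P(k^{-1/2})$. If $\eta>1-a/2$, then $E(w^\top G)^2<\infty$ by \eqref{eq:finvar}, and the central limit theorem and the delta method complete the proof.
\end{proofof}

For the main theorem we need three lemmas, in which (C1) is assumed. We consider sequences that vanish on the negative integers, and identify them with formal power series, so that convolution $*$ corresponds to multiplication. In particular, $w\in\R^{p+1}$ is identified with the polynomial $w(x)=\sum_lw_lx^l$. With $g(j):=(N(j)-\mu)\Ind{j\ge0}$ we have
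$$w^\top G=(w*g)(J),\qquad w^\top\pi=w(\rho).$$
For a random sequence $f$ that is independent of $J$ write
$$\|f\|_q^q:=E|f(J)|^q=(1-\rho)\sum_{j\ge0}\rho^jE|f(j)|^q.$$
A shift to the right by one step multiplies $\|f\|_q^q$ by $\rho$.

By (C1), $g\ne0$ with positive probability. Since formal power series have no zero divisors,
\begin{equation}\label{eq:nondeg}
P\{w^\top G\ne0\}>0\qquad\text{for all }w\ne0.
\end{equation}

\begin{lemma}\label{lem:roots}
If $E(w^\top\xi)^2<\infty$ for some $w\ne0$, then there is a real polynomial $Q(x)=\prod_i(1-z_ix)$ of degree at most $p$ such that all $|z_i|<1/\rho$ and $\|Q*g\|_2<\infty$. In particular, $\sigma^2<\infty$.
\end{lemma}

\begin{proof}
As $\chi$ is bounded, $\|w*g\|_2<\infty$. After division by a constant and a power of $x$, we may assume $w(x)=\prod_i(1-z_ix)$. Suppose that $|z_1|\ge1/\rho$. Let $f$ be the convolution of $g$ with the product of the other factors, and let $R:=w*g$. Then $\|f\|_1<\infty$ and $R(j)=f(j)-z_1f(j-1)$, so that
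$$f(j)=z_1^{-h}f(j+h)-\sum_{i=1}^hz_1^{-i}R(j+i),\qquad j\ge0,\ h\ge1.$$
The first term tends to $0$ in mean as $h\to\infty$, because $\|f\|_1<\infty$. Hence
$$\|f\|_2\le\sum_{i\ge1}\rho^i\rho^{-i/2}\|R\|_2<\infty.$$
In this way all factors with $|z_i|\ge1/\rho$ can be removed. The remaining polynomial $Q$ is real and $Q(\rho)\ne0$. Thus $Q/Q(\rho)$ is admissible in the definition of $\sigma^2$.
\end{proof}

\begin{lemma}\label{lem:feller}
If $\sigma^2<\infty$, then there is a constant $C$ such that for all $|w|\le1$
$$E\big(|w^\top G|\Ind{|w^\top G|>1}\big)\le C\,E\min\big((w^\top G)^2,1\big).$$
\end{lemma}

\begin{proof}
Let $Q$ be as in Lemma \ref{lem:roots}, $f:=w*g$ and $R:=Q*f=w*(Q*g)$. Then $\|R\|_2\le C|w|$. Let $T:=\inf\{j:|f(j)|>1\}$ and $\tilde f(j):=f(j)\Ind{j\ge T}$. Since $|f(j)|\le1$ for $j<T$,
$$|(Q*\tilde f)(j)|\le(|R(j)|+C)\Ind{j\ge T}.$$
The power series of $1/Q$ converges absolutely at $x=\rho$, and the norm $\sum_j\rho^j|\cdot|$ is submultiplicative under convolution. Hence
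$$\sum_j\rho^j|\tilde f(j)|\le C\sum_{j\ge T}\rho^j(1+|R(j)|)\le C\rho^T+C\sum_j\rho^jR(j)^2,$$
with $\rho^\infty:=0$. By the definition of $T$, $\rho^T\le\sum_j\rho^j\min(f(j)^2,1)$. Taking expectations, we obtain
$$E\big(|w^\top G|\Ind{|w^\top G|>1}\big)\le\|\tilde f\|_1\le C\,E\min\big((w^\top G)^2,1\big)+C|w|^2.$$
Finally, for $|w|\le1$,
$$E\min\big((w^\top G)^2,1\big)\ge|w|^2\min_{|v|=1}E\min\big((v^\top G)^2,1\big),$$
and this minimum is positive by \eqref{eq:nondeg} and continuity.
\end{proof}

In one dimension, conditions of this type are known to yield tightness of self-normalized sums; see Griffin (2002). We need tightness uniformly over all directions. Let
$$\|w\|_{(\nu)}^2:=\sum_{i\le\nu}(w^\top G_i)^2.$$

\begin{lemma}\label{lem:selfnorm}
If $\sigma^2<\infty$, then $\sup_{w\ne0}|w^\top U|/\|w\|_{(\nu)}=O_P(1)$.
\end{lemma}

\begin{proof}
Since $\nu$ is independent of the $G_i$, we may treat $\nu\to\infty$ as deterministic. Let $\phi(x):=x^2$ for $|x|\le1$ and $\phi(x):=2|x|-1$ otherwise. This function is convex, and $\phi(\lambda x)\le\lambda^2\phi(x)$ for $\lambda\ge1$. Fix $\eps>0$, and let $M\ge1$ be a constant to be chosen below. By \eqref{eq:nondeg},
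$$\mathcal D:=\{w:\ \nu E\phi(w^\top G)\le M\}$$
is a compact symmetric convex neighborhood of $0$, which lies in the unit ball for large $\nu$. Choose $v_0,\ldots,v_p\in\mathcal D$ with maximal determinant. By Cramer's rule, each $w\in\mathcal D$ equals $\sum_l\lambda_lv_l$ with all $|\lambda_l|\le1$.

Split $v_l^\top G_i$ according to whether its modulus exceeds $1$, and center both parts. As $EG=0$, this gives $E|v_l^\top U|\le M^{1/2}+2M$. So with probability at least $1-\eps$,
\begin{equation}\label{eq:num}
\sup_{w\in\mathcal D}|w^\top U|\le3(p+1)M/\eps.
\end{equation}

Next let $V(w):=\sum_{i\le\nu}\min((w^\top G_i)^2,1)\le\|w\|_{(\nu)}^2$. By Lemma \ref{lem:feller} there is a constant $c_*>0$, independent of $M$ and $\nu$, such that for large $\nu$ and all $w\in\partial\mathcal D$
\begin{equation}\label{eq:meanvar}
EV(w)\ge c_*M,\qquad\operatorname{Var}V(w)\le EV(w)\le M.
\end{equation}
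The envelopes $F_i:=\sum_l|v_l^\top G_i|$ satisfy $\nu E\phi(F_1)\le(p+1)^2M$. If the coordinates $\lambda_l$ of $w,w'\in\mathcal D$ differ by at most $\iota:=c_*\eps/(8(p+1)^2)$, then
$$|V(w)-V(w')|\le2\iota\sum_{i\le\nu}F_i\min(F_i,1)\le2\iota\sum_{i\le\nu}\phi(F_i).$$
By Markov's inequality, the right hand side is at most $c_*M/4$ with probability at least $1-\eps$.

In these coordinates, $\partial\mathcal D$ has an $\iota$-net whose size is bounded independently of $M$ and $\nu$. By \eqref{eq:meanvar} and Chebyshev's inequality, we can choose $M$ so large that $V\ge c_*M/2$ on this net with probability at least $1-\eps$. Hence, for large $\nu$, with probability at least $1-3\eps$ both \eqref{eq:num} and $\inf_{\partial\mathcal D}\|w\|_{(\nu)}^2\ge c_*M/4$ hold. The assertion follows, because the ratio does not change if $w$ is rescaled.
\end{proof}

\begin{proofof}{Theorem \ref{theo:main}}
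The criterion for $\sigma^2<\infty$ follows from Lemma \ref{lem:roots} and the boundedness of $\chi$. Let $\Gamma_L:=E(GG^\top\Ind{|G|\le L})$. By \eqref{eq:nondeg} this matrix is positive definite for large $L$, so $\sigma^2>0$. For such $L$ the law of large numbers yields, uniformly in $w$,
\begin{equation}\label{eq:lowerq}
\|w\|_{(\nu)}^2\ge(1+o_P(1))\,k\,w^\top\Gamma_Lw,\qquad\text{and hence}\qquad k^{1/2}|w|\le O_P(1)\|w\|_{(\nu)}.
\end{equation}

\emph{Step 1: the estimated covariance matrix.} We show that, uniformly in $w\ne0$,
\begin{equation}\label{eq:relative}
w^\top\hat\Sigma_nw=(1+o_P(1))\|w\|_{(\nu)}^2.
\end{equation}
In particular, $\hat\Sigma_n$ is invertible with probability tending to one. Let $\tilde\mu_l:=\sum_{i\le\nu}\xi_{i,l}/\sum_{i\le\nu}\chi_{i,l}$ and $\tilde G_i:=(\xi_{i,l}-\tilde\mu_l\chi_{i,l})_l$. Then $\sum_{i\le\nu}\tilde G_i=0$ and $\max_i|\tilde G_i-G_i|=o_P(1)$. By \eqref{eq:lowerq} and the triangle inequality,
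$$\sum_{i\le\nu}(w^\top\tilde G_i)^2=(1+o_P(1))\|w\|_{(\nu)}^2\quad\text{uniformly in }w.$$

The passage from clusters to sections is a second moment computation known from random hashing (cf.\ Nelson and Nguyen, 2013). If $x,y\in\R^\nu$ are unit vectors whose entries sum to zero, then
$$\sum_h\Big(\sum_{H_i=h}x_i\Big)\Big(\sum_{H_i=h}y_i\Big)=\sum_{i,i'}x_iy_{i'}\big(\Ind{H_i=H_{i'}}-1/m\big).$$
This sum has mean $(1-1/m)x^\top y$ and variance at most $2/m$, because the indicators belonging to different unordered pairs are uncorrelated. Conditionally on $\nu$ and the clusters, we apply this to an orthonormal basis of the space of all vectors $(w^\top\tilde G_i)_{i\le\nu}$, whose dimension is at most $p+1$. Since $m\to\infty$, the vectors $\tilde Y^{(h)}:=\sum_{i\le\nu,H_i=h}\tilde G_i$ satisfy
$$\sum_h(w^\top\tilde Y^{(h)})^2=(1+o_P(1))\|w\|_{(\nu)}^2\quad\text{uniformly in }w.$$
Finally, (C2) implies $\hat\mu_{n,l}-\tilde\mu_l=o_P(k^{-1/2})$, and then $\sum_h|Y^{(h)}-\tilde Y^{(h)}|=o_P(k^{1/2})$. Another application of \eqref{eq:lowerq} proves \eqref{eq:relative}.

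\emph{Step 2: the standard error.} Let $\hat\pi:=K/k$, which converges to $\pi$ in probability, and let $\hat w$ minimize $w^\top\hat\Sigma_nw$ subject to $w^\top\hat\pi=1$. Then
$$k\hat\tau_n^2=\hat w^\top\hat\Sigma_n\hat w/k,\qquad k(\hat\mu_n-\mu)=\hat w^\top(S-\mu K).$$
By \eqref{eq:lowerq} and \eqref{eq:relative}, $k\hat\tau_n^2\ge\sigma_L^2+o_P(1)$ with $\sigma_L^2:=\min_{w^\top\pi=1}w^\top\Gamma_Lw\le\sigma^2$.

We have $\sigma_L^2\uparrow\sigma^2$ as $L\to\infty$. This is clear if the $\sigma_L^2$ are unbounded. Otherwise the minimizers are bounded, and any accumulation point $w_*$ satisfies $w_*^\top\pi=1$ and $w_*^\top\Gamma_{L'}w_*\le\lim_L\sigma_L^2$ for all $L'$. Thus $\sigma^2\le E(w_*^\top G)^2\le\lim_L\sigma_L^2$.

This proves (i) if $\sigma^2=\infty$. If $\sigma^2<\infty$, then $w_*$ attains the infimum. Let $\bar w:=w_*/(w_*^\top\hat\pi)$. By \eqref{eq:relative} and the law of large numbers, $k\hat\tau_n^2\le\bar w^\top\hat\Sigma_n\bar w/k\to\sigma^2$ in probability, which completes the proof of (i).

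\emph{Step 3: asymptotic normality.} Let $\sigma^2<\infty$. The vector $\hat\Sigma_n\hat w$ is a multiple of $\hat\pi$, and $(\bar w-\hat w)^\top\hat\pi=0$. So by Step 2,
$$(\bar w-\hat w)^\top\hat\Sigma_n(\bar w-\hat w)=\bar w^\top\hat\Sigma_n\bar w-\hat w^\top\hat\Sigma_n\hat w=o_P(k).$$
In view of \eqref{eq:relative}, $\|\hat w-\bar w\|_{(\nu)}=o_P(k^{1/2})$. By \eqref{eq:lowerq} this implies $\hat w=O_P(1)$, and by Lemma \ref{lem:selfnorm} it implies $(\hat w-\bar w)^\top U=o_P(k^{1/2})$. Since $\bar w$ is a scalar multiple of $w_*$ with a factor tending to one, we arrive at
\begin{equation}\label{eq:expansion}
k^{1/2}(\hat\mu_n-\mu)=k^{-1/2}\sum_{i\le\nu}w_*^\top G_i+o_P(1).
\end{equation}
Now (ii) follows from the central limit theorem, the delta method and (i).
\end{proofof}

\begin{proofof}{Remark \ref{rem:structure}}
(i) Under \eqref{eq:structure}, convolution with $w(x)=\prod_i(1-z_ix)^{d_i}$ annihilates the sum over $i$ at all $j\ge p$. Hence $\|w*N\|_2<\infty$, and the same holds for the real part of $w$, which is not zero.

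For the converse, the moment condition gives $(E(w*N)(j)^2)^{1/2}\le C\rho^{-j/(2+\eps)}$. So the generating function of $w*N$ is an $L^2(P)$-valued analytic function on a disk of radius larger than $\rho^{1/2}$. Division by $w(x)$ yields the generating function of $N$, which thus has at most $p$ poles there, counted with multiplicity, and none at $0$. The principal parts at the poles of modulus at most $\rho^{1/2}$ give the sum in \eqref{eq:structure}. The rest is analytic on a disk of radius larger than $\rho^{1/2}$, so its coefficients satisfy $\|R\|_2<\infty$.

(ii) If $l$ is the first index with $w_l\ne0$, then $w^\top\xi=w_lN(0)$ on $\{J=l\}$.

(iii) Let $p_0$ be the smallest $p$ with $\sigma^2<\infty$. By Theorem \ref{theo:main}(i), the criterion is $O_P(1)$ at $p_0$ and tends to infinity for $p<p_0$. So the chosen value is $O_P(1)$, and it is at least $p_0$ with probability tending to one. Theorem \ref{theo:main}(ii) applies to each fixed $p\ge p_0$.
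\end{proofof}

\begin{proofof}{Corollary \ref{cor:quantile}}
By \eqref{eq:tail} and (L2), $n\bar F(u_n)=\mu k(1+o(k^{-1/2}))$. Together with $K_0=\nu+o_P(k^{1/2})$ and \eqref{eq:expansion}, this gives
$$k^{1/2}\big(\hat v_n/\bar F(u_n)-1\big)=k^{-1/2}\Big(\sum_{i\le\nu}(1+\theta w_*^\top G_i)-k\Big)+o_P(1).$$
The first assertion follows from the central limit theorem for compound Poisson sums. Moreover, $K_1/K_0=s^{-\alpha}+O_P(k^{-1/2})$, so that $\hat\gamma_n=1/\alpha+O_P(k^{-1/2})$. Inversion of \eqref{eq:tail} yields
$$F^\leftarrow(1-q_n)=u_n\big(\bar F(u_n)/q_n\big)^{1/\alpha}\big(1+O(u_n^{-\kappa'})\big),$$
and the second assertion follows by taking logarithms.
\end{proofof}

\begin{proofof}{Theorem \ref{theo:lower}}
We start from $c_j=(j+1)^{-b}$. To \emph{insert a bump at $L$} means to multiply $c_j$, for $L\le j\le2L$, by
$$1+\eps_0L^{-\eta}\min(j/L-1,\,2-j/L),\qquad\eps_0:=\min(1,b/5).$$
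Call a sequence admissible if it is obtained by inserting bumps on disjoint intervals. Admissible sequences are decreasing, satisfy (P), and lie between $(j+1)^{-b}$ and $2(j+1)^{-b}$. Their extremal index is $1/\sum_jc_j^\alpha$. Hence a bump at a large $L$ changes $\theta$ by at least a fixed positive multiple of $L^{1-a-\eta}$.

Suppose that two admissible sequences agree at all lags $j<L$. Then their extremal indices differ by $O(L^{1-a})$. If both series are built from the same innovations, then the censored samples can differ only if $2(j+1)^{-b}Z_i>u_n$ for some $i$ and some $j\ge L$ with $1\le i+j\le n$. Taking the smallest such $j$ for each $i$, we see that this event has probability at most
\begin{equation}\label{eq:invisible}
Cu_n^{-\alpha}\big(nL^{-a}+L^{1-a}\big).
\end{equation}

Let $L(n):=\lceil Mk_n^{1/a}\rceil$, which is at most $n$ for large $n$. Fix $M$ so large that \eqref{eq:invisible} is eventually at most $1/10$ for $L=L(n)$. Then fix $\eps>0$ such that, for large $n$, a bump at $L(n)$ changes $\theta$ by at least $4d_n$, where $d_n:=\eps k_n^{-(a-1+\eta)/a}$.

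We now choose sample sizes $n_1<n_2<\cdots$ with $L(n_{i+1})>2L(n_i)$ inductively. At stage $i$, compare the sequence constructed so far with the one that has an additional bump at $L(n_i)$. The two censored samples of size $n_i$ agree with probability at least $9/10$. So for at least one of the two sequences,
$$P\{|T_{n_i}-\theta|\ge2d_{n_i}\}\ge9/20,$$
and we keep that one. Next choose $n_{i+1}$ so large that arbitrary admissible changes at lags $j\ge L(n_{i+1})$ alter $\theta$ by less than $d_{n_i}$, and alter the censored sample of size $n_i$ with probability at most $1/10$. This is possible because \eqref{eq:invisible} tends to $0$ as $L\to\infty$ for fixed $n$.

The limiting sequence is admissible, and for all $i$ it satisfies $P\{|T_{n_i}-\theta|\ge d_{n_i}\}\ge7/20>1/3$.
\end{proofof}

\bigskip
\noindent{\large\bf References}
\medskip

\rueck Aitken, A.C. (1926). On Bernoulli's numerical solution of algebraic equations. {\em Proc.\ Roy.\ Soc.\ Edinburgh} {\bf 46}, 289--305.

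\rueck von Bahr, B., and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. {\em Ann.\ Math.\ Statist.} {\bf 36}, 299--303.

\rueck Berghaus, B., and B\"ucher, A. (2018). Weak convergence of a pseudo maximum likelihood estimator for the extremal index. {\em Ann.\ Statist.} {\bf 46}, 2307--2335.

\rueck B\"ucher, A., and Jennessen, T. (2020). Method of moments estimators for the extremal index of a stationary time series. {\em Electron.\ J.\ Stat.} {\bf 14}, 3103--3156.

\rueck Buritic\'a, G., and Wintenberger, O. (2022). On the asymptotics of extremal $\ell^p$-blocks cluster inference. arXiv:2212.13521.

\rueck Davis, R.A., and Resnick, S.I. (1985). Limit theory for moving averages of random variables with regularly varying tail probabilities. {\em Ann.\ Probab.} {\bf 13}, 179--195.

\rueck Drees, H. (2011). Bias correction for estimators of the extremal index. arXiv:1107.0935.

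\rueck Drees, H., and Neblung, S. (2021). Asymptotics for sliding blocks estimators of rare events. {\em Bernoulli} {\bf 27}, 1239--1269.

\rueck Griffin, P.S. (2002). Tightness of the Student $t$-statistic. {\em Electron.\ Comm.\ Probab.} {\bf 7}, 181--190.

\rueck Hansen, L.P. (1982). Large sample properties of generalized method of moments estimators. {\em Econometrica} {\bf 50}, 1029--1054.

\rueck Hsing, T. (1993). Extremal index estimation for a weakly dependent stationary sequence. {\em Ann.\ Statist.} {\bf 21}, 2043--2071.

\rueck Kokoszka, P.S., and Taqqu, M.S. (1995). Fractional ARIMA with stable innovations. {\em Stoch.\ Proc.\ Appl.} {\bf 60}, 19--47.

\rueck Kulik, R., and Soulier, P. (2011). The tail empirical process for long memory stochastic volatility sequences. {\em Stoch.\ Proc.\ Appl.} {\bf 121}, 109--134.

\rueck Leadbetter, M.R. (1983). Extremes and local dependence in stationary sequences. {\em Z.\ Wahrsch.\ Verw.\ Gebiete} {\bf 65}, 291--306.

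\rueck Nelson, J., and Nguyen, H.L. (2013). OSNAP: Faster numerical linear algebra algorithms via sparser subspace embeddings. {\em Proc.\ 54th IEEE Symp.\ Found.\ Comput.\ Sci.}, 117--126.

\rueck Peng, L. (2001). Estimating the mean of a heavy tailed distribution. {\em Statist.\ Probab.\ Lett.} {\bf 52}, 255--264.

\rueck Scheffel, I., Oesting, M., and Stupfler, G. (2026). Central limit theory for serial tail dependence estimators in heavy-tailed long memory linear time series. arXiv:2608.10944.

\rueck Surgailis, D. (2002). Stable limits of empirical processes of moving averages with infinite variance. {\em Stoch.\ Proc.\ Appl.} {\bf 100}, 255--274.

\rueck Weissman, I., and Novak, S.Yu. (1998). On blocks and runs estimators of the extremal index. {\em J.\ Statist.\ Plann.\ Inference} {\bf 66}, 281--288.

\end{document}
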